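\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathsf E}
\newcommand{\CC}{\mathcal C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf x}
\newcommand{\tod}{\xrightarrow{\,d\,}}
\allowdisplaybreaks

\begin{document}

\title{Spingarn's method in the many-set limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Spingarn's method, the Douglas--Rachford algorithm in a product space, computes least-squares solutions of inconsistent convex feasibility problems. For halfspaces its convergence is eventually linear. We determine how long one has to wait. For $M$ independent random convex sets with smooth boundaries, the time after which no satisfied constraint is active, divided by $M$, converges to a Fr\'echet law of index one. For halfspaces, the error decays like $n^{-2}$ up to this time and linearly afterwards, and we find its limit distribution on every scale $1\ll n\lesssim M$.
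\end{abstract}

\section{Introduction}

Let $X=\RR^d$, with inner product $\ip\cdot\cdot$, norm $|\cdot|$ and closed unit ball $\mathbb B$, and fix $r>0$. Our constraints are taken from
\begin{equation}
\boxed{\ \CC:=\{C=\check C+r\mathbb B \mid \check C\subseteq X\text{ is nonempty, closed and convex}\}.\ }
\end{equation}
This family contains all closed halfspaces and all closed balls of radius at least $r$. We call $s_C(x):=r-d_{\check C}(x)$ the \emph{slack} of $C$ at $x$. It is $1$-Lipschitz in $x$, and $d_C=(-s_C)_+$. Where $s_C(x)<r$, the vector $u_C(x):=\nabla d_{\check C}(x)$ is an outer unit normal of $C$. Locally uniform convergence of slacks makes $\CC$ a separable metrizable space, and the projection $P_Cx$ and the normal $u_C(x)$ are continuous in $(C,x)$.

Given a Borel probability measure $\mu$ on $\CC$, write $\E$ for integration in $C$ against $\mu$ and $\|\cdot\|$ for the norm of $L^2(\mu;X)$. We always suppose that $\E d_C^2(0)<\infty$. A \emph{least-squares solution} is a point that solves
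\begin{equation}
\boxed{\ \text{minimize }\ \E\, d_C^2(x)\ \text{ over } x\in X.\ }
\end{equation}
When $\mu$ is uniform on $C_1,\dots,C_M$, this amounts to minimizing $\sum_j d_{C_j}^2$. Spingarn's method \cite{Spi83,Spi87} starts from $a_0=x_0\in X$ and $b_0=0$ and iterates
\begin{equation}\label{e:spi}
\boxed{\ c_n=P_C(a_n+b_n),\quad \nu_n=a_n+b_n-c_n,\quad a_{n+1}=\E c_n,\quad b_{n+1}=\nu_n-\E\nu_n.\ }
\end{equation}
Here $b_n$, $c_n$ and $\nu_n$ are functions of $C$. The sequence $\bx_n:=a_n-b_n$ is generated by the firmly nonexpansive Douglas--Rachford operator of two subsets of $L^2(\mu;X)$: the constant functions, and the functions whose value at $C$ lies in $C$. Its shadow sequence is $(a_n)$, and $\bx_{n+1}-\bx_n=c_n-a_n$. We say that $C$ is \emph{active} at step $n$ if $\nu_n(C)\ne0$.

For finitely many halfspaces, Spingarn \cite{Spi87} proved convergence to a least-squares solution at a linear rate. Bauschke, Dao and Moursi \cite[Theorem~2.3 and Corollary~3.1]{BDM} obtained convergence for all closed convex sets that admit such a solution; see also \cite{BCL,BM}. Their theorem holds in Hilbert space, so it also covers a continuum of constraints, but it gives no rate. \emph{Our aim is to find out what happens to Spingarn's linear rate as a finite family of constraints approaches a continuum.}

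We draw $M$ sets independently and let $\tau_M$ be the time after which no set containing the least-squares solution is active. Theorem~\ref{t:main} shows that
\[
\PP(\tau_M\le tM)\to e^{-\kappa/t}\qquad(t>0)
\]
for a constant $\kappa$ determined by the continuum iteration. For halfspaces, Theorem~\ref{t:half} gives a geometric formula for $\kappa$, an $n^{-2}$ law for the error before $\tau_M$, and the limit law of the running time. In particular, accuracy $M^{-3}$ costs order $M$ steps, while averaged projections need only $O(\log M)$.

A slow phase of active set identification followed by a linear phase is a familiar pattern; see \cite{LFP} for the Douglas--Rachford algorithm and \cite{ADLL} for the primal-dual hybrid gradient method on infeasible linear programs. Upper bounds on the length of the first phase, in terms of a distance to degeneracy, are given in \cite{LY,DILY}, and slow regions of such methods are studied in \cite{KY}. The closest probabilistic result is due to Xiong \cite{Xio}. For a restarted primal-dual method on random feasible linear programs, he bounds the first phase from above with high probability, and he observes a reciprocal tail numerically. We are not aware of an earlier limit law or matching lower bound for the first phase, or of an exact error rate within it. Our limit is random and has infinite mean, in contrast with the concentration of halting times for large random quadratic problems \cite{PMPP}.

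\section{Main results}

We begin with estimates that are uniform in $\mu$. Put $a_{-1}:=a_0$, $\nu_{-1}:=0$ and $p_n:=2a_n-a_{n-1}$. Then \eqref{e:spi} reads
\begin{equation}\label{e:rec}
\nu_n=(\Id-P_C)(\nu_{n-1}+p_n)=\nu_{n-1}+p_n-c_n,\qquad a_{n+1}=a_n-\E\nu_n .
\end{equation}
This defines $\nu_n(C)$ for every $C\in\CC$, as a continuous function of $(C,p_0,\dots,p_n)$. Since $\Id-P_C$ is nonexpansive, $\nu_n(C)$ is $1$-Lipschitz in each $p_j$, and translating $C$ by $v$ changes it by at most $(n+1)|v|$.

Suppose that $\mu$ has a least-squares solution, and move it to the origin. Let $g:=P_C0$ and $\delta:=|g|$, and let $w:=-g/\delta$ if $\delta>0$ and $w:=0$ otherwise. Optimality means $\E g=0$, and $g$ is the gap vector of \cite{BDM}. In the next three lemmas we assume that
\begin{equation}\label{e:nd}
\boxed{\ H_\gamma:=\E[ww^{\mathsf T};\,\delta>\gamma]\succeq\eta\Id\quad\text{and}\quad R:=|x_0|\le R_0\ }
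\end{equation}
for some $\gamma,\eta,R_0>0$. The letter $K$ denotes constants that depend only on $\gamma,\eta,R_0,r$. From $d_C(x)\ge(\delta+\ip wx)_+$ we get
\begin{equation}\label{e:qg}
\E d_C^2(x)\ge \E d_C^2(0)+\eta|x|^2\qquad(|x|\le\gamma),
\end{equation}
so the least-squares solution is unique. Call $\theta\in L^2(\mu)$ \emph{admissible} if $\theta\ge-\delta$ and $\E[\theta w]=0$, and set
\[
D_N^2:=|a_N|^2+\inf_{\theta\text{ admissible}}\|b_N-\theta w\|^2,\qquad
\epsilon_N^2:=D_N^2+\frac{R^2}{N+1},
\]
\[
\psi_n:=\ip{c_n-g}{\nu_n}=\max_{c\in C}\ip{c-g}{\nu_n}\ge0,\qquad e_n^2:=\E\, d^2_{\RR_+w}(\nu_n).
\]
The first lemma starts from the Fej\'er monotonicity of the drift-corrected iterates \cite{BCL,BDM}. It also uses, twice, the device of combining monotonicity with summability (see \cite{DY}).

\begin{lemma}\label{l:key}
The following hold.
\begin{enumerate}
\item\label{k1} The sequence $(\epsilon_N)$ is nonincreasing, $\epsilon_0\le\sqrt2R$, $|a_n|\le R$, and $\sum_n\E\psi_n<\infty$.
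\item\label{k2} If $n\ge k>N$, then $\big|\sum_{j=k}^np_j\big|\le K\epsilon_N$ and $|p_n|\le K\epsilon_N/(n-N)$. Moreover, $|a_n|+|p_n|\le KR/(n+1)$ for all $n\ge0$.
\item\label{k3} $\epsilon_{n+1}\le K\big(e_n+(n+1)^{-1/2}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{k1}: Fix $N$ and an admissible $\theta$. For $n\ge N$ put $b_n^*:=(\theta+(n-N)\delta)w$, $\nu_n^*:=b_{n+1}^*$ and $\Delta_n:=\|a_n+b_n-b_n^*\|$. Let $h_n:=\ip w{g-c_n}\ge0$. Square the identity $a_n+b_n-b_n^*=(c_n-g)+(\nu_n-\nu_n^*)$, and split both summands into their means and their centered parts. This gives $\|\nu_n-\nu_n^*\|\le\Delta_n$ and
\begin{equation}\label{e:en}
\begin{split}
\Delta_n^2-\Delta_{n+1}^2={}&\|c_n-g-a_{n+1}\|^2+|a_{n+1}-a_n|^2\\
&+2\E\psi_n+2\E[(\theta+(n-N+1)\delta)h_n].
\end{split}
\end{equation}
All terms on the right are nonnegative, and $\theta+\delta$ is again admissible. Hence $(D_N)$ is nonincreasing. The choice $N=0$, $\theta=0$ proves the rest of \ref{k1} and shows that $2\sum_n(n+1)\E[\delta h_n]\le R^2$. Thus
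\begin{equation}\label{e:h}
2\sum_{n\ge N}\E[\delta h_n]\le R^2/(N+1).
\end{equation}

\ref{k2}: By \eqref{e:rec}, $\ip w{\nu_j-\nu_{j-1}}=\ip w{p_j}+h_j+\delta$. Therefore
\[
\Big\langle w,\sum_{j=k}^np_j\Big\rangle=\ip w{(\nu_n-\nu_n^*)-(\nu_{k-1}-\nu_{k-1}^*)}-\sum_{j=k}^nh_j .
\]
Multiply by $w$, integrate over $\{\delta>\gamma\}$, and take the infimum over $\theta$. We obtain $\eta|\sum_{j=k}^np_j|\le2D_N+R^2/(2\gamma(N+1))\le K\epsilon_N$.

For the second estimate, set
\[
v_n:=\|c_n-g-a_{n+1}\|^2+2\E[\delta h_n],\qquad
\omega_n:=v_n+|a_{n+1}-a_n|^2=\|\bx_{n+1}-\bx_n\|^2-\|g\|^2 .
\]
By \eqref{e:en} and \eqref{e:h}, $\sum_{n\ge N}(\omega_n+2\E\psi_n)\le\epsilon_N^2$. Firm nonexpansiveness gives, for $n\ge1$,
\begin{equation}\label{e:fne}
\omega_{n-1}-\omega_n\ge\|\bx_{n+1}-2\bx_n+\bx_{n-1}\|^2\ge|a_{n+1}-p_n|^2 .
\end{equation}
Multiplying $\ip w{a_{n+1}}=-h_n-\ip w{c_n-g-a_{n+1}}$ by $w$ and integrating over $\{\delta>\gamma\}$ gives $\eta|a_{n+1}|\le\sqrt{v_n}+v_n/(2\gamma)$. As $v_n\le2R_0^2$, we have $|a_{n+1}|^2\le Qv_n$ with $Q:=\eta^{-2}(1+R_0/\gamma)^2$. Next, $\ip{c_n-c_{n-1}}{\nu_{n-1}}\le0$, and so
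\begin{align*}
\E\psi_n-\E\psi_{n-1}&\le\E\ip{c_n-g}{p_n-c_n}\\
&=\ip{a_{n+1}}{p_n-a_{n+1}}-\|c_n-g-a_{n+1}\|^2-\E[\delta h_n]\\
&\le\sqrt{Qv_n}\,|p_n-a_{n+1}|-v_n/2\ \le\ Q(\omega_{n-1}-\omega_n)-v_n/4 .
\end{align*}
Thus $L_n:=\E\psi_n+Q\omega_n$ satisfies $L_n\le L_{n-1}-v_n/4$. Since $\sum_{n\ge N}L_n\le K\epsilon_N^2$, it follows that $L_{N+k}\le K\epsilon_N^2/(k+1)$. Now $(\omega_n)$ is nonincreasing and $\omega_n\le v_n+2Q(v_n+v_{n-1})$. Hence
\[
(k+1)\,\omega_{N+2k+2}\le\sum_{n\ge N+k+2}\omega_n\le K\sum_{n>N+k}v_n\le KL_{N+k}.
\]
We conclude that $\omega_n\le K\epsilon_N^2/(n-N+1)^2$ for all $n\ge N$. The remaining claims follow from $|a_{n+1}|^2\le Q\omega_n$, \eqref{e:fne} and $|p_0|=R$.

\ref{k3}: Let $\lambda:=\ip w{\nu_n}_+$ and $e:=e_n+|a_{n+1}-a_n|$. Then $\|b_{n+1}-\lambda w\|\le e$, so $y:=H_\gamma^{-1}\E[\lambda w]$ satisfies $|y|\le e/\eta$. If $e\le\eta\gamma$, then $\theta:=\lambda-\ip wy1_{\{\delta>\gamma\}}$ is admissible, and $D_{n+1}\le|a_{n+1}|+(1+1/\eta)e$. Otherwise $D_{n+1}\le R_0\le Ke$. Now use \ref{k2}.
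\end{proof}

The next lemma explains the delay. A satisfied constraint picks up a multiplier during the first few steps, and it can shed this multiplier only at a speed equal to its slack. The proof compares $|\nu_n|$ with Lindley's recursion for waiting times in a queue \cite{Lin}.

\begin{lemma}\label{l:rel}
Let $0\in C\in\CC$ and $s:=s_C(0)$.
\begin{enumerate}
\item\label{r1} For all $n$ we have $|\nu_n|\le KR$, and $\nu_n\ne0$ implies $(n+1)s\le KR$.
\item\label{r2} If $s\le r/2$ and $n>N$, then
\[
|\nu_N|-(n-N)s-K\epsilon_N\le|\nu_n|\le|\nu_N|+K\epsilon_N,
\]
and $\nu_n=0$ as soon as $(n-N)s\ge|\nu_N|+K\epsilon_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $s\le r/2$, and let $u:=u_C(0)$. Then $-(r-s)u\in\check C$ and $C\subseteq\{y\mid\ip uy\le s\}$. The first fact gives $-s_C(p)\le|p+(r-s)u|-r\le\ip up+|p|^2/r-s$. Also $|\nu_n|=d_C(\nu_{n-1}+p_n)\le(|\nu_{n-1}|-s_C(p_n))_+$. With $\beta_n:=\ip u{p_n}+|p_n|^2/r$, we arrive at
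\begin{equation}\label{e:sand}
|\nu_n|\le(|\nu_{n-1}|+\beta_n-s)_+,\qquad \ip u{\nu_n}\ge\ip u{\nu_{n-1}}+\ip u{p_n}-s .
\end{equation}
Iterating the first inequality yields
\[
|\nu_n|\le\max\Big\{0,\ |\nu_N|+\sum_{j=N+1}^n(\beta_j-s),\ \max_{N<k\le n}\sum_{j=k}^n(\beta_j-s)\Big\}.
\]
By Lemma~\ref{l:key}\ref{k2},
\[
\sum_{j=k}^n\beta_j\le K\epsilon_N\min\Big\{1,\frac{n-k+1}{k-N}\Big\}\le2K\epsilon_N\,\frac{n-k+1}{n-N}.
\]
This proves the upper bound and the last claim in \ref{r2}. Taking $N=0$ gives \ref{r1}, because $|\nu_0|\le(R-s)_+$. If $s>r/2$, then $-s_C(p)\le|p|-s\le|p|^2/r-s/2$, and the same argument, with $u=0$ and with $s/2$ for $s$, again gives \ref{r1}.

It remains to prove the lower bound in \ref{r2}. Put $\chi_n:=|\nu_n|-\ip u{\nu_n}\ge0$. The set $C$ contains the ball of radius $r$ about $-(r-s)u$, so
\begin{equation}\label{e:chi}
(r-s)\chi_n\le\psi_n=\ip{c_n}{\nu_n}.
\end{equation}
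Moreover, $2\psi_n\le|\nu_{n-1}+p_n|^2-|\nu_n|^2\le|\nu_{n-1}|^2-|\nu_n|^2+KR^2/(n+1)$. Summing over $N/2\le n\le N$, we find $k$ in this range with $\chi_k\le KR^2/(N+1)$. By \eqref{e:sand}, $\chi_n\le\chi_{n-1}+|p_n|^2/r$. Hence $\chi_N\le KR^2/(N+1)\le K\epsilon_N$. Now sum the second inequality in \eqref{e:sand} from $N+1$ to $n$ and apply Lemma~\ref{l:key}\ref{k2}.
\end{proof}

\begin{lemma}\label{l:eps}
If $\mu\{s_C(0)=0\}=0$, then $\liminf e_n=0$ and $\epsilon_N\to0$.
\end{lemma}

\begin{proof}
The contribution of $\{\delta=0\}$ to $e_n^2$ tends to $0$, by Lemma~\ref{l:rel}\ref{r1} and dominated convergence. For every $C$ we have $(\Id-P_C)(n\delta w)=(n+1)\delta w$, whence
\begin{equation}\label{e:log}
|\nu_n-(n+1)\delta w|\le\sum_{j\le n}|p_j|\le K\log(n+2).
\end{equation}
If $\delta>0$, then $C$ contains the ball of radius $r$ about $g-rw$. Therefore
\[
d^2_{\RR_+w}(\nu_n)\le2|\nu_n|\big(|\nu_n|-\ip w{\nu_n}\big)\le2|\nu_n|\psi_n/r .
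\]
For $n\ge2$, the contribution of $\{\delta>0\}$ to $e_n^2$ is thus at most
\[
K(\log n)^2\mu\{\delta>\log n\}+Kn\log n\;\E\psi_n .
\]
The first term tends to $0$ because $\E\delta^2<\infty$. The second has lower limit $0$, because $\sum\E\psi_n<\infty$ while $\sum1/(n\log n)=\infty$. Finish with Lemma~\ref{l:key}\ref{k1} and \ref{k3}.
\end{proof}

We turn to random constraints. For the rest of the paper, $\mu_\infty$ is a probability measure on $\CC$ with the following properties.
\begin{itemize}
\item[(A1)] $\int d_C^2(0)\,d\mu_\infty<\infty$, and there is a least-squares solution $\bar x$ for which the matrix $H:=\int_{\bar x\notin C}u_C(\bar x)u_C(\bar x)^{\mathsf T}d\mu_\infty$ is positive definite.
\item[(A2)] As $x\to\bar x$ and $\varepsilon\downarrow0$, the restriction of $\varepsilon^{-1}\mu_\infty$ to $\{0\le s_C(x)\le\varepsilon\}$ converges weakly to a finite measure $\rho$.
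\item[(A3)] $\rho\{\ip{u_C(\bar x)}v>0\}>0$ for every $v\ne0$.
\end{itemize}
Thus the problem is inconsistent, and the slack has a density at $0$; see Example~\ref{ex:models} for concrete cases. The measure $\rho$ is carried by the $\mu_\infty$-null set $\CC_0:=\{C\mid s_C(\bar x)=0\}$. Also $\mu_\infty\{C\ni\bar x\}>0$, and there is $L$ such that
\begin{equation}\label{e:dens}
\mu_\infty\{0\le s_C(x)\le\varepsilon\}\le L\varepsilon\qquad\text{for all $x$ near $\bar x$ and all }\varepsilon>0 .
\end{equation}
Let $C_1,C_2,\dots$ be independent with law $\mu_\infty$, and let $\mu_M$ be the empirical measure of $C_1,\dots,C_M$. The starting point $x_0$ is fixed, and $R_0:=|x_0-\bar x|+1$. An index $M\le\infty$ marks the objects that belong to $\mu_M$. In particular, $\bar x_M$ is its least-squares solution and $H_M$ is the matrix in (A1) for $\mu_M$.

\begin{lemma}\label{l:lln}
There are $\gamma,\eta>0$ such that, almost surely, the following hold.
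\begin{enumerate}
\item\label{n1} For all large $M\le\infty$, the point $\bar x_M$ exists, and \eqref{e:nd} holds once it is moved to the origin.
\item\label{n2} $\bar x_M\to\bar x$, $H_M\to H$, $\mu_M\{C\ni\bar x_M\}\to\mu_\infty\{C\ni\bar x\}$, and $p_n^M\to p_n^\infty$ for each $n$.
\item\label{n3} $\lim_{\varepsilon\downarrow0}\limsup_M\mu_M\{|s_C(\bar x_M)|\le\varepsilon\}=0$ and $\lim_N\limsup_M\epsilon_N^M=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\gamma,\eta>0$ with $\mu_\infty\{d_C(\bar x)=\gamma\}=0$ and $H_\gamma^\infty\succeq2\eta\Id$. Almost surely $\mu_M\to\mu_\infty$ weakly, and the convex functions $\int d_C^2\,d\mu_M$ converge pointwise, hence locally uniformly. By \eqref{e:qg} for $\mu_\infty$, their minimizers exist for large $M$ and tend to $\bar x$. Since $\nu_n(C)$ is Lipschitz in $p_0,\dots,p_n$ uniformly in $C$, the strong law and induction give $p_n^M\to p_n^\infty$.

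We now use the mapping theorem (see \cite{Bil}) in this form: if $y_M\to y$, if $F(C,y')$ is bounded for $y'$ near $y$, and if $F$ is continuous at $(C,y)$ for $\mu_\infty$-almost every $C$, then $\int F(\cdot,y_M)\,d\mu_M\to\int F(\cdot,y)\,d\mu_\infty$. Because $\mu_\infty(\CC_0)=0$, this gives $H_\gamma^M\to H_\gamma^\infty$, the rest of \ref{n1} and \ref{n2}, and the first limit in \ref{n3}. It also gives $e_n^M\to e_n^\infty$, the integrand being bounded by the first inequality in \eqref{e:log}. The second limit in \ref{n3} now follows from Lemmas~\ref{l:key}\ref{k3} and~\ref{l:eps} and the monotonicity of $\epsilon^M_N$ in $N$.
\end{proof}

We discard without further comment the event, of probability tending to $0$, on which \ref{n1} fails for the given $M$.

\begin{proposition}[activity threshold]\label{p:thr}
There is a bounded continuous function $\ell\colon\CC\to\RR_+$ with
\[
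\ell(C)=\lim_n|\nu_n^\infty(C)|\qquad(C\in\CC_0)
\]
for which the following holds almost surely. Given $\alpha>0$, for all large $M\le\infty$, all large $n$ (independently of $M$), and every $C\ni\bar x_M$, the slack $s=s_C(\bar x_M)$ satisfies
\[
ns\le\ell(C)-\alpha\ \Rightarrow\ \nu_n^M(C)\ne0,\qquad\quad ns\ge\ell(C)+\alpha\ \Rightarrow\ \nu_n^M(C)=0 .
\]
\end{proposition}

\begin{proof}
Let $K$ be the constant of Lemma~\ref{l:rel}. On $\CC_0$ that lemma gives $\big||\nu_n^\infty|-|\nu_N^\infty|\big|\le K\epsilon_N^\infty$ for $n>N$. So the limit $\ell$ exists uniformly on $\CC_0$, is continuous, and is at most $KR_0$. If $|s_C(\bar x)|\le r/2$, the translate $C-s_C(\bar x)u_C(\bar x)$ belongs to $\CC_0$, and we let $\ell(C)$ be the value of $\ell$ at this translate. Tietze's theorem extends $\ell$ to $\CC$ with values in $[0,KR_0]$.

Choose $N$ with $K\epsilon_N^M<\alpha/4$ for all large $M\le\infty$. If $ns>KR_0$, then both implications hold by Lemma~\ref{l:rel}\ref{r1}. Otherwise $s\le KR_0/n$ and $|s_C(\bar x)|\le s+|\bar x_M-\bar x|$. The Lipschitz properties of \eqref{e:rec} then give
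\[
\big||\nu_N^M(C)|-\ell(C)\big|\le\sum_{j\le N}|p_j^M-p_j^\infty|+(N+1)|s_C(\bar x)|+K\epsilon_N^\infty\le\frac\alpha4+o(1)
\]
as $M,n\to\infty$, uniformly in $C$. Since $Ns=o(1)$, Lemma~\ref{l:rel}\ref{r2} completes the proof.
\end{proof}

Let $F(C,\sigma)$ be a bounded Borel function on $\CC\times\RR_+$, with scalar or vector values, that vanishes for large $\sigma$ and is continuous $\rho\otimes d\sigma$-almost everywhere. For $t>0$, let $\Pi_t$ be a Poisson process with intensity $t^{-1}\rho\otimes d\sigma$. Put
\begin{gather*}
Y_n^M(F):=n\int_{C\ni\bar x_M}F\big(C,ns_C(\bar x_M)\big)\,d\mu_M,\\
Y_t(F):=t\sum_{(C,\sigma)\in\Pi_t}F(C,\sigma),\qquad Y_0(F):=\iint F\,d\sigma\,d\rho .
\end{gather*}
We write $n/M\to t$ to mean that $M$ and $n$ tend to infinity and their ratio tends to $t\in[0,\infty)$. The case $M=\infty$, $n\to\infty$ is included, with $t=0$.

\begin{lemma}\label{l:poi}
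If $n/M\to t$, then $Y_n^M(F)\tod Y_t(F)$. Moreover, the variables
\[
\Lambda_M:=\sup_{\varepsilon>0}\varepsilon^{-1}\mu_M\{0\le s_C(\bar x_M)\le\varepsilon\}
\]
are bounded in probability as $M\to\infty$, and $\Lambda_\infty\le L$.
\end{lemma}

\begin{proof}
By (A2),
\begin{equation}\label{e:A2}
n\int_{C\ni x}F(C,ns_C(x))\,d\mu_\infty\to Y_0(F)\qquad(x\to\bar x,\ n\to\infty)
\end{equation}
when $F=G(C)1_{[0,b]}(\sigma)$ with $G$ bounded and continuous. These functions determine weak convergence on each $\CC\times[0,b]$, so \eqref{e:A2} holds for all our $F$. Together with \eqref{e:dens}, this settles $M=\infty$.

Let $M<\infty$. We may work on the event that there is a least-squares solution at which the normals of the violated sets span $X$; such a solution is unique by \eqref{e:qg}. The function $d_C^2$ has zero gradient on $C$. Hence this event occurs with $\{j\le M\mid\bar x_M\notin C_j\}=I$ if and only if
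\begin{itemize}
\item $\sum_{j\in I}d_{C_j}^2$ has a minimizer $x_I$ that lies outside all $C_j$, $j\in I$, and at which their normals span $X$, and
\item $x_I\in C_j$ for all $j\le M$ outside $I$.
\end{itemize}
The first condition and the point $x_I=\bar x_M$ depend only on $(C_j)_{j\in I}$. Consequently, given $I$ and the violated sets, the other $m_M$ sets are independent with law $\mu_\infty(\,\cdot\mid C\ni\bar x_M)$.

Write $\pi_M:=\mu_\infty\{C\ni\bar x_M\}$. By Lemma~\ref{l:lln}, $m_M/(M\pi_M)\to1$ almost surely. The conditional characteristic function of $Y_n^M(F)$ at $z$ is
\[
\Big(1+\frac1{\pi_M}\int_{C\ni\bar x_M}\big(e^{i(n/M)\ip z{F(C,ns_C(\bar x_M))}}-1\big)\,d\mu_\infty\Big)^{m_M}.
\]
By \eqref{e:A2}, this tends to $\exp\big(t^{-1}\iint(e^{it\ip zF}-1)\,d\sigma\,d\rho\big)$ if $t>0$, and to $e^{i\ip z{Y_0(F)}}$ if $t=0$. These are the characteristic functions of $Y_t(F)$ and $Y_0(F)$.

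Finally, Daniels' inequality \cite{Dan} states that the empirical distribution function $G_m$ of an independent sample from $G$ satisfies $\PP(\sup G_m/G>y)\le1/y$. Apply it conditionally to the $m_M$ slacks and use \eqref{e:dens}.
\end{proof}

Let $Z_n^M$ be the number of $j\le M$ such that $C_j$ contains $\bar x_M$ but is active at step $n$. Define
\begin{equation}
\boxed{\ \tau_M:=\min\{n\mid Z_k^M=0\text{ for all }k\ge n\}\quad\text{and}\quad\kappa:=\int\ell\,d\rho<\infty.\ }
\end{equation}

\begin{theorem}[Fr\'echet law for the release of the satisfied constraints]\label{t:main}
Under {\rm(A1)--(A3)} the following hold.
\begin{enumerate}
\item\label{m1} $\PP(\tau_M\le tM)\to e^{-\kappa/t}$ for every $t>0$.
\item\label{m2} If $n/M\to t>0$, then $Z_n^M$ converges in distribution to a Poisson variable of mean $\kappa/t$. If $n/M\to0$ through finite $M$, then $nZ_n^M/M\to\kappa$ in probability.
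\item\label{m3} $\kappa>0$ if $p_n^\infty\ne\bar x$ for infinitely many $n$, and also if $x_0\ne\bar x$ is sufficiently close to $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{m1}\&\ref{m2}: Fix $\alpha>0$, and let $Z^\pm$ count the $j\le M$ with $0\le ns_{C_j}(\bar x_M)\le\ell(C_j)\pm\alpha$. By Proposition~\ref{p:thr}, with probability tending to $1$,
\[
Z^-\le Z_n^M\le Z^+\qquad\text{and}\qquad Z^+=0\ \Rightarrow\ \tau_M\le n\ \Rightarrow\ Z^-=0 .
\]
Now $nZ^\pm/M=Y_n^M(1_{\{\sigma\le\ell\pm\alpha\}})$. Put $\kappa^\pm:=\int(\ell\pm\alpha)_+\,d\rho$. By Lemma~\ref{l:poi}, $Z^\pm$ is asymptotically Poisson with mean $\kappa^\pm/t$ if $t>0$, and $nZ^\pm/M\to\kappa^\pm$ in probability if $t=0$. Let $\alpha\downarrow0$, taking $n=\lfloor tM\rfloor$ for \ref{m1}.

\ref{m3}: Work with $M=\infty$ and $\bar x=0$. By Lemmas~\ref{l:key}\ref{k2} and~\ref{l:eps}, the series $S_k:=\sum_{j\ge k}p_j$ converges. Suppose that $\kappa=0$, and consider the sets $C\in\CC_0$ with $\ell(C)=0$. For these, $|\nu_N|\le K\epsilon_N$. Hence $|c_n|\le|\nu_{n-1}|+|p_n|\le r$ for all $n\ge k_0$, with $k_0$ independent of $C$. For such $n$, \eqref{e:chi} gives $\ip u{\nu_n}\ge0$. The second inequality in \eqref{e:sand} then shows that $\ip u{S_k}\le\ell(C)=0$ for $k>k_0$. By (A3), $S_k=0$, and so $p_k=0$, for all $k>k_0$.

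If $|x_0|$ is small, Lemma~\ref{l:rel}\ref{r1} allows $k_0=0$. As $\nu_{-1}=0$, the argument then applies to $k=0$ too, and it gives $x_0=p_0=0$.
\end{proof}

\begin{example}\label{ex:models}
Let $\varphi$ be a positive continuous probability density with finite second moment. Then (A1)--(A3) hold in each of the following cases.
\begin{enumerate}
\item $C=\{y\mid\ip uy\le\beta\}$, where the law $\pi$ of the unit vector $u$ is not carried by a closed hemisphere, and $\beta$ is independent of $u$ with density $\varphi$. Here $\rho$ is given by $\varphi(\ip u{\bar x})\,\pi(du)$.
\item $C=z+D$, where $D\in\CC$ is a fixed compact set and $z\in X$ has density $\varphi$. Here $\rho$ is the image, under $y\mapsto\bar x-y+D$, of the measure $\varphi(\bar x-y)\,d\mathcal H^{d-1}(y)$ on the boundary of $D$.
\end{enumerate}
Indeed, in both cases the least-squares function is coercive, and the positivity of $\varphi$ gives $H\succ0$ and (A3). Condition (A2) follows by integrating in $\beta$ in the first case and from the coarea formula in the second.
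\end{example}

\section{Halfspaces}

We now take $\mu_\infty$ to be carried by halfspaces, as in Spingarn's original setting, and write $u$ for the outer unit normal of $C$. Define
\begin{equation}
\boxed{\ \Gamma:=\overline{\operatorname{conv}}\{S_0,S_1,\dots\},\quad\text{where}\quad S_k:=\sum_{j\ge k}(p_j^\infty-\bar x).\ }
\end{equation}
This compact set records the transient of the continuum iteration. By the next theorem and Proposition~\ref{p:thr}, a satisfied halfspace is active at step $n$ essentially when it fails to contain $\bar x_M+\Gamma/n$.

\begin{theorem}[the two phases of Spingarn's method]\label{t:half}
Suppose that $\mu_\infty$ is carried by halfspaces and that $x_0\ne\bar x$. Then $\ell(C)=\max_{y\in\Gamma}\ip uy$ for every halfspace $C\in\CC_0$, and $\kappa>0$. Moreover, the following hold.
\begin{enumerate}
\item\label{h1} Let $\sqrt{1-\lambda_{\min}(H)}<q<1$. There are variables $W_M$, bounded in probability, with
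\[
|a_n^M-\bar x_M|\le W_M\,\frac{q^{(n-\tau_M)_+}}{(n+1)^2}\qquad\text{for all }n\ge0 .
\]
For $M=\infty$ we have $|a_n^\infty-\bar x|=O(n^{-2})$.
\item\label{h2} If $n/M\to t\in[0,\infty)$, then
\begin{align*}
n^2(a_n^M-\bar x_M)&\tod H^{-1}Y_t\big(\sigma u\,1_{\{\sigma<\ell\}}\big),\\
n^3\|\bx^M_{n+1}-\bx^M_n-g^M\|^2&\tod Y_t\big(\sigma^2\,1_{\{\sigma<\ell\}}\big).
\end{align*}
For $t=0$ the limits are the constants $\frac12H^{-1}\int\ell^2u\,d\rho$ and $\frac13\int\ell^3\,d\rho>0$.
\item\label{h3} Let $\varepsilon_M>0$ satisfy $M^2\varepsilon_M\to0$ and $\log(1/\varepsilon_M)=o(M)$. Let $N_M$ be the least $n$ such that $|a_k^M-\bar x_M|\le\varepsilon_M$ for all $k\ge n$. Then $\PP(N_M\le tM)\to e^{-\kappa/t}$ for every $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Move $\bar x_M$ to the origin and omit the index $M$ from the iterates. Halfspaces belong to $\CC$ for every $r$, so we may take $r\ge3R_0$. Then $|p_n|\le r$, and a halfspace of slack $r$ is never active. Every other halfspace is $\{y\mid\ip uy\le s\}$ with $s=s_C(0)$, and \eqref{e:rec} becomes
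\begin{equation}\label{e:lin}
\nu_n=\lambda_nu,\qquad\lambda_n=(\lambda_{n-1}+\ip u{p_n}-s)_+ .
\end{equation}
For $M=\infty$ and $s=0$, this gives $\lambda_n=\max_{0\le k\le n+1}\ip u{S_k-S_{n+1}}\to\sup_k\ip u{S_k}$, which is the formula for $\ell$. As $0\in\Gamma$ and $S_0-S_1=x_0\ne0$, condition (A3) yields $\kappa>0$.

By \eqref{e:rec}, $a_{n+1}=p_n-\E[(\lambda_n-\lambda_{n-1})u]$. If $s=-\delta<0$, then \eqref{e:lin} shows that
\begin{equation}\label{e:viol}
0\le\lambda_n-\lambda_{n-1}-\ip u{p_n}-\delta\le(-\ip u{p_n}-\delta)_+\le|p_n|\,1_{\{\delta\le|p_n|\}} .
\end{equation}
Since $\E[\delta w]=0$, we obtain
\begin{equation}\label{e:ar}
a_{n+1}=(\Id-H_M)p_n+\xi_n+\zeta_n,
\end{equation}
where
\[
\xi_n:=\E[(\lambda_{n-1}-\lambda_n)u;\,s\ge0]\qquad\text{and}\qquad|\zeta_n|\le|p_n|\,\mu_M\{0<\delta\le|p_n|\}.
\]
By Lemma~\ref{l:rel}\ref{r1}, only sets with $s\le KR/(n+1)$ contribute to $\xi_n$. For these, $|\lambda_n-\lambda_{n-1}|\le s+|p_n|\le KR/(n+1)$. Hence
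\begin{equation}\label{e:xi}
|\xi_n|\le KR^2\Lambda_M/(n+1)^2,\qquad\text{and}\qquad\xi_n=0\ \text{ for }n>\tau_M .
\end{equation}
With $y_n:=(a_n,a_{n-1})$, equation \eqref{e:ar} reads
\[
y_{n+1}=J_My_n+(\xi_n+\zeta_n,0),\qquad
J_M:=\begin{pmatrix}2(\Id-H_M)&H_M-\Id\\ \Id&0\end{pmatrix}\to J:=J_\infty .
\]
Each eigenvalue $h\in(0,1]$ of $H$ contributes to the spectrum of $J$ the roots of $z^2-2(1-h)z+(1-h)$, which have modulus $\sqrt{1-h}$.

\ref{h1}: Take $\sqrt{1-\lambda_{\min}(H)}<q_1<q_2<q$ and a norm $|\cdot|_*$ in which $J$ has operator norm less than $q_1$. By Lemmas~\ref{l:key}\ref{k2} and~\ref{l:lln}, there are constants $n_0$ and $K'$ such that, almost surely for all large $M$,
\[
|y_{n+1}|_*\le q_1|y_n|_*+K'|\xi_n|\qquad(n\ge n_0).
\]
Put $z_n:=(n+1)^{-2}q^{(n-\tau_M)_+}$. Enlarging $n_0$, we have $z_{n+1}\ge q_2z_n$ for $n\ge n_0$. By \eqref{e:xi}, $|\xi_n|\le K\Lambda_Mz_n$. For $n\le n_0$ we have $|y_n|\le2R_0$ and $z_n\ge(n_0+1)^{-2}q^{n_0}$. By induction, $|y_n|/z_n$ is at most a constant multiple of $1+\Lambda_M$, and Lemma~\ref{l:poi} applies. For $M=\infty$, use $z_n=(n+1)^{-2}$.

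\ref{h2}: Fix $k\ge0$ and $\alpha>0$. Apply Proposition~\ref{p:thr} at the steps $n-k-1$ and $n-k$. With probability tending to $1$, every satisfied set with $|ns-\ell|>\alpha$ obeys
\begin{equation}\label{e:drain}
\lambda_{n-k-1}-\lambda_{n-k}=(s-\ip u{p_{n-k}})\,1_{\{ns<\ell\}} .
\end{equation}
For the other satisfied sets, both sides are $O(1/n)$. Put $Y:=Y_n^M(\sigma u1_{\{\sigma<\ell\}})$. It follows that
\[
|n^2\xi_{n-k}-Y|\le K\,Y_n^M\big(1_{\{|\sigma-\ell|\le\alpha\}}\big)+K\Lambda_M\,n|p_{n-k}| .
\]
The last term tends to $0$ in probability by \ref{h1}. The first has a limit law with mean at most $2K\alpha\rho(\CC)$, and $\alpha$ is arbitrary. Thus $n^2\xi_{n-k}-Y\to0$ in probability. Also $n^2\zeta_{n-k}\to0$ in probability, by \ref{h1} and Lemma~\ref{l:lln}\ref{n3}. Now write
\[
n^2y_n=J_M^k\,n^2y_{n-k}+\sum_{i=0}^{k-1}J_M^i\big(n^2(\xi_{n-1-i}+\zeta_{n-1-i}),0\big).
\]
By \ref{h1}, $n^2y_{n-k}$ is asymptotically bounded in probability, with bounds independent of $k$. Let first $n$ and then $k$ tend to infinity. Since $(\Id-J)^{-1}(Y,0)=(H^{-1}Y,H^{-1}Y)$, we get $n^2a_n-H^{-1}Y\to0$ in probability. Lemma~\ref{l:poi} gives the first limit.

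For the second, note that $\bx_{n+1}-\bx_n-g=(p_n-a_n)+(\lambda_{n-1}-\lambda_n)u-g$. By \eqref{e:viol} and \ref{h1},
\[
\|\bx_{n+1}-\bx_n-g\|=\E[(\lambda_{n-1}-\lambda_n)^2;\,s\ge0]^{1/2}+O(W_Mn^{-2}).
\]
Squaring \eqref{e:drain} with $k=0$ and estimating as above shows that $n^3\E[(\lambda_{n-1}-\lambda_n)^2;s\ge0]$ differs from $Y_n^M(\sigma^21_{\{\sigma<\ell\}})$ by a term that tends to $0$ in probability.

\ref{h3}: By \ref{h1}, $(N_M-\tau_M)_+/M\to0$ in probability. Theorem~\ref{t:main} therefore gives $\liminf\PP(N_M\le tM)\ge e^{-\kappa/t}$. Conversely, let $n=\lfloor tM\rfloor$. If $N_M\le tM$, then $n^2|a_n|\le n^2\varepsilon_M\to0$. By \ref{h2},
\[
\limsup\PP(N_M\le tM)\le\PP\big(Y_t(\sigma u1_{\{\sigma<\ell\}})=0\big).
\]
The variable on the right is a sum of a Poisson number, of mean $\kappa/t$, of independent vectors whose common law has no atoms. It vanishes with probability $e^{-\kappa/t}$.
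\end{proof}

The limits in \ref{h2} for $t>0$ are nonzero with positive probability, so the exponent $2$ in \ref{h1} cannot be improved for any starting point $x_0\ne\bar x$. The next example shows that the exponent is also attained in the continuum iteration, for every law $\mu_\infty$ considered in this section.

\begin{example}
There is always a starting point for which $\int\ell^2u\,d\rho\ne0$, so that $|a_n^\infty-\bar x|$ has exact order $n^{-2}$.
\end{example}

\begin{proof}
Let $M=\infty$ and $\bar x=0$. Since $\operatorname{tr}H<1$, there is a unit vector $v$ with $Hv=(\sin^2\vartheta)v$ and $0<\vartheta<\pi/2$. Put $I_\pm:=\int(\pm\ip uv)_+^3\,d\rho>0$, and choose the sign of $v$ so that $I_-\ge I_+$. Take $x_0=Rv$ with $R\downarrow0$. In \eqref{e:ar} we then have $\sum|\xi_n|=O(R^2)$ and $|\zeta_n|=o(1)|p_n|$, uniformly in $n$. As $\sum_n|y_n|<\infty$ and the powers of $J$ are summable, it follows that $\sum_n|y_n-J^ny_0|=o(R)$.

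The first component of $J^ny_0$ is $R\cos^n\vartheta\cos(n\vartheta)\,v$. Summing the linear recursion gives, uniformly in $k$,
\[
S_k/R\to-f_kv,\qquad f_k:=\cos^{k-1}\vartheta\,\frac{\sin k\vartheta}{\sin\vartheta}.
\]
Let $m_-:=\sup f_k$ and $m_+:=\sup(-f_k)\ge0$. Choose $k_1$ with $|k_1\vartheta-\pi/2|\le\vartheta/2$. Then $\sin k_1\vartheta>\cos\vartheta$, while $f_k<0$ forces $k>k_1$. Hence $m_->\cos^{k_1}\vartheta/\sin\vartheta\ge m_+$, and
\[
R^{-2}\int\ell^2\ip uv\,d\rho\to m_+^2I_+-m_-^2I_-<0 .\qedhere
\]
\end{proof}

\begin{remark}
The delay comes from the memory $b_n$, not from the conditioning of the problem. The method of averaged projections, $x\mapsto x^+:=\E P_Cx$, takes unit gradient steps for $f:=\frac12\E d_C^2$. With $\bar x_M=0$ it satisfies $|x^+|^2\le|x|^2-2(f(x^+)-f(0))$. By \eqref{e:qg} and convexity, $(1+\eta\min\{1,\gamma/R_0\})|x^+|^2\le|x|^2$ whenever $|x|\le R_0$. So it reaches accuracy $M^{-3}$ in $O(\log M)$ steps. By Theorem~\ref{t:half}\ref{h3}, the number of steps that Spingarn's method needs is asymptotically distributed as $\kappa M/\mathcal E$, where $\mathcal E$ is a standard exponential variable.
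\end{remark}

\begin{remark}
If $u$ is uniform on the sphere in Example~\ref{ex:models}(i), then $\bar x=0$ and $\kappa$ equals $\varphi(0)/2$ times the mean width of $\Gamma$. For curved sets we have proved $\kappa>0$ only in the cases of Theorem~\ref{t:main}\ref{m3}. We do not know whether it holds for every $x_0\ne\bar x$.
\end{remark}

\end{document}
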